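# THE COST OF SELECTING THE LEAST-NORM SOLUTION OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strongly convergent extragradient schemes anchored at the origin select the least-norm solution $\varsigma^*$ of an equilibrium problem. We count the oracle calls needed to find a point with dual gap at most $\varepsilon$ and squared norm at most $\|\varsigma^*\|^2+\delta$. The setting is the unit ball of an infinite-dimensional Hilbert space, with $0<\varepsilon\le\delta\le2^{-13}$. The bifunctions are pseudomonotone, convex in the second variable, and both Lipschitz-type and Lipschitz continuous with unit constants. Every method, even a randomized one, needs $\Omega(\varepsilon^{-2}\delta^{-1})$ calls. A deterministic method, with unrestricted computation between calls, attains this bound up to one logarithm. Thus the best common exponent for the two errors is $1/3$. For monotone variational inequalities whose operator is bounded by one, with no prescribed Lipschitz constant, the exact order is $\varepsilon^{-2}\delta^{-1}$.

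## 1. Introduction

Throughout, $\mathbb E$ is a real Hilbert space with closed unit ball $\mathbb B$, and $\mathbb K\subset\mathbb B$ is non-empty, closed and convex. Given $f:\mathbb E\times\mathbb E\to\mathbb R$ with $f(x,x)=0$ on $\mathbb K$, the *equilibrium problem* [2] asks for

$$x\in\mathbb K\quad\text{with}\quad f(x,y)\ge0\ \text{ for all }y\in\mathbb K.\tag{EP}$$

We assume that its solution set $\Sigma$ is non-empty. Muangchoo [1] studies (EP) under four conditions:

(h1) For $x,y\in\mathbb K$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$.

(h2) For $x,y,z\in\mathbb K$, the Lipschitz-type inequality of [3] holds:
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(h3) Each $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $\mathbb K$.

(h4) Each $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb E$.

The scheme of [1] builds on the extragradient method [4] and its strongly convergent variants [5, 6]. It shrinks each inertial point towards the origin. The main theorem of [1] asserts, without a rate, that the iterates converge in norm to $\varsigma^*=P_\Sigma(0)$.

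No uniform rate can hold for the distance to a solution, even in convex minimization [7]. There is, however, an equivalent form of the conclusion that can be quantified. Let

$$G(z)=\sup_{y\in\mathbb K}f(y,z)$$

be the dual gap. We call $z\in\mathbb K$ an *$(\varepsilon,\delta)$-solution* if

$$G(z)\le\varepsilon\qquad\text{and}\qquad\|z\|^2\le\|\varsigma^*\|^2+\delta.\tag{1}$$

For the classes considered here, a sequence in $\mathbb K$ converges strongly to $\varsigma^*$ exactly when it satisfies (1) with tolerances tending to zero (Lemma 2.1).

This pair of errors is standard in optimization over the solutions of a monotone variational inequality. For a convex objective and a bounded monotone operator, Kaushik and Yousefian [8] obtain dual gap $O(n^{-b})$ and objective excess $O(n^{-(1/2-b)})$, where $0<b<1/2$. Faster rates are known when the bounds may depend on a Lipschitz constant of the monotone operator [9, 10]. When the lower-level problem is Lipschitz convex minimization, Zhang et al. [11] need only $O(\varepsilon^{-2}+\delta^{-2})$ evaluations, up to logarithms, so the costs of the two requirements add. Beyond monotonicity, Anagnostides et al. [12] compute approximate Stampacchia solutions under the Minty condition. They also show that a small dual gap is intractable under that condition alone. We know of no earlier lower bound for (1) in which the two tolerances multiply.

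This leads to the question: *"How fast can any method, including every tuning of the scheme in [1], drive both errors in (1) to zero?"*

To fix the scale we add a condition that is not in [1]:

(h5) For $x,x',y,y'\in\mathbb K$, we have $|f(x,y)-f(x',y')|\le\|x-x'\|+\|y-y'\|$.

We consider two classes.

- $\mathcal P$ consists of the bifunctions satisfying (h1)–(h5) with $c_1=c_2=1$.
- $\mathcal M$ consists of the bifunctions $\langle\mathcal Lx,y-x\rangle$, where $\mathcal L:\mathbb E\to\mathbb E$ is sequentially weakly continuous and, on $\mathbb K$, is monotone, bounded by one and Lipschitz with an unrestricted constant.

Let $\mathbb K=\mathbb B$, $\dim\mathbb E=\infty$ and $0<\varepsilon\le\delta\le2^{-13}$. Our contributions are the following.

(i) On each class, every method needs $\Omega(\varepsilon^{-2}\delta^{-1})$ oracle calls, even if a call at $x$ reveals the whole function $f(x,\cdot)$ (Theorem 3.1).

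(ii) On $\mathcal P$, a deterministic method needs $O(\varepsilon^{-2}\delta^{-1}\ln(1/\varepsilon))$ calls (Theorem 3.2). Hence, up to a logarithm, least-norm selection with $\delta=\varepsilon$ raises the cost from at most $\varepsilon^{-2}$ to $\varepsilon^{-3}$. This method shows that (i) is sharp, but it is not computationally efficient.

(iii) On $\mathcal M$ the lower bound is sharp up to a constant. For the monotone members of $\mathcal P$, the dependence on $\delta$ is at most logarithmic (Section 4).

## 2. Preliminaries

An *oracle call* at a point $x\in\mathbb E$ returns the function $f(x,\cdot)$. A *method* knows $\mathbb K$. It chooses its calls and its output as measurable functions of the earlier answers and of a random seed. One iteration of [1, Algorithm 1], including its step size rule, uses two calls.

For a class $\mathcal C$, let $N_{\mathcal C}(\varepsilon,\delta)$ be the least $n$ such that some method with at most $n$ calls returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$ for every $f\in\mathcal C$. We write $s_+=\max\{s,0\}$.

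The first lemma is Minty's classical argument.

**Lemma 2.1.** *Let $f\in\mathcal P\cup\mathcal M$. Then $\Sigma=\{z\in\mathbb K:G(z)\le0\}$, and this set is closed and convex. A sequence $\{z_k\}\subset\mathbb K$ converges strongly to $\varsigma^*$ if and only if $G(z_k)\to0$ and $\limsup\|z_k\|\le\|\varsigma^*\|$.*

*Proof.* On $\mathbb K$ the function $G$ is non-negative, convex and $1$-Lipschitz. By (h1) it vanishes on $\Sigma$. Conversely, let $G(z)\le0$ and $x\in\mathbb K$, and put $y_s=(1-s)z+sx$ for $0<s<1$. Then
$$0=f(y_s,y_s)\le(1-s)f(y_s,z)+sf(y_s,x)\le sf(y_s,x).$$
Dividing by $s$ and letting $s\to0$ gives $f(z,x)\ge0$. This proves the first assertion.

The "only if" part follows from continuity. For the "if" part, weak lower semicontinuity shows that each weak cluster point lies in $\Sigma$ and has norm at most $\|\varsigma^*\|$. Hence $z_k\rightharpoonup\varsigma^*$. The norms converge as well, so the convergence is strong. $\square$

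**Lemma 2.2.** ([13, Theorem 1]) *Let $g_1,\dots,g_T$ be differentiable and $\eta$-strongly convex, with gradients bounded by $\Gamma$ on the unit ball $B$ of $\mathbb R^d$. Let $v_1\in B$ and $v_{t+1}=P_B(v_t-\nabla g_t(v_t)/(\eta t))$. Then, for $x\in B$,*
$$\sum_{t=1}^T\big(g_t(v_t)-g_t(x)\big)\le\frac{\Gamma^2(1+\ln T)}{2\eta}.$$

**Lemma 2.3.** *Let $0<\lambda\le1$ and $w_1,\dots,w_T\in B$. Put $Q_1=\lambda I$, $Q_{t+1}=(Q_t^{-1}+w_tw_t^{\top})^{-1}$ and $s_t=\langle Q_tw_t,w_t\rangle$. Then $0\prec Q_{t+1}\preceq Q_t$, and*
$$\sum_{t=1}^T\langle Q_tw_t,x\rangle^2\le2\lambda\quad(x\in B),\qquad \ln\det(\lambda Q_{T+1}^{-1})\le\sum_{t=1}^Ts_t.$$

*Proof.* The Sherman–Morrison formula gives $Q_t-Q_{t+1}=Q_tw_tw_t^\top Q_t/(1+s_t)$, and $s_t\le1$. Evaluate this quadratic form at $x$ and sum over $t$. For the last assertion, $\det(\lambda Q_{T+1}^{-1})=\prod_t(1+s_t)$. $\square$

## 3. Main results

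### 3.1. The lower bound

We build problems that return the same answers for $n$ calls. One has a solution of small norm. The others force the output to have a noticeably larger norm if its dual gap is to be small. The difference is hidden behind the resisting function of Nemirovsky and Yudin [7], with offsets as in [14] and the smoothing of [15].

Let $0<\varepsilon\le\delta\le2^{-13}$, and let $n$ be an integer with $1\le n\le2^{-33}\varepsilon^{-2}\delta^{-1}$. Put
$$m=\frac\varepsilon\delta,\qquad\Delta=2^{10}\delta,\qquad\kappa=\frac{m\Delta^2}2,\qquad\gamma=\frac{\kappa}{3(n+1)}.$$
Then
$$m\le1,\qquad\Delta\le\tfrac18,\qquad4n\kappa^2\le\tfrac\Delta8,\qquad\gamma\le\tfrac{\Delta}{96}.\tag{2}$$

Let $e_0,\dots,e_{n+1}$ be orthonormal, and write $x_{(j)}=\langle x,e_j\rangle$. Let $S_k$ be the probability simplex of $\mathbb R^k$. Define
$$\varphi(x)=\frac m2\Big(x_{(0)}-\frac14\Big)^2,\qquad \sigma(s)=\min\Big\{1,\frac{(s+\kappa)_+}\gamma\Big\},$$
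$$h_k(x)=\max_{p\in S_k}\Big\{-\sum_{j=1}^kp_j\big(x_{(j)}+3\gamma j\big)-\frac\gamma2\|p\|^2\Big\},\qquad h=h_n.$$
The maximizer $p$ is the projection of the vector $(-x_{(j)}/\gamma-3j)_j$ onto $S_k$. Thus $h_k$ is convex, and $\nabla h_k=-\sum_jp_je_j$ is Lipschitz and has norm at most one. Define the operators
$$A_1=\sigma(\varphi+h)(\nabla\varphi+\nabla h),\qquad A_2=\nabla\varphi+\sigma(h)\nabla h,$$
$$A_3x=A_2x+m\,(x_{(n+1)}-\gamma)_+\,(e_{n+1}-2e_0).$$
They have a common Lipschitz constant $L$ on $\mathbb B$ that does not depend on the orthonormal system. Fix $0<\tau\le\varepsilon$ with $\tau(2L+3)\le1/2$. Put
$$y^\circ=\tfrac12e_0+\kappa\sum_{j=1}^ne_j+\big(\tfrac14+\gamma\big)e_{n+1}\in\mathbb B,$$
$$\psi(x,y)=\big(1-8\|x-y^\circ\|\big)_+\Big(\frac m8\Big(\frac14-y_{(0)}\Big)-\|x-y^\circ\|\Big)_+.$$
The problems are
$$f_1(x,y)=\tau\langle A_1x,y-x\rangle,\qquad f_2(x,y)=\tau\langle A_2x,y-x\rangle+\tfrac1{32}\psi(x,y),$$
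$$\tilde f_1(x,y)=\tfrac18\langle A_1x,y-x\rangle,\qquad\tilde f_2(x,y)=\tfrac18\langle A_3x,y-x\rangle.$$

**Lemma 3.1.** *For $\mathbb K=\mathbb B$, we have $f_1,f_2\in\mathcal P$ and $\tilde f_1,\tilde f_2\in\mathcal M$.*

*Proof.* Since $\sigma$ is non-negative and nondecreasing, $A_1$, $A_2$ and $\sigma(h)\nabla h$ are gradients of convex functions, and hence monotone. For $A_3$, let $\zeta=(x_{(n+1)}-\gamma)_+-(x'_{(n+1)}-\gamma)_+$. Then $\zeta\,(x_{(n+1)}-x'_{(n+1)})\ge\zeta^2$, so
$$\langle A_3x-A_3x',x-x'\rangle\ge m\big(x_{(0)}-x'_{(0)}-\zeta\big)^2\ge0.$$

On $\mathbb B$ we have $\|A_1\|,\|A_2\|\le9/4$ and $\|A_3\|\le5$. All three operators are continuous, depend on finitely many coordinates and have finite-dimensional range. Hence $A_i$ and $x\mapsto\langle A_ix,y-x\rangle$ are sequentially weakly continuous.

Both $A_2$ and $A_3$ vanish at $\frac14e_0+\kappa\sum_{j=1}^ne_j\in\mathbb B$, and $\psi\ge0$. At
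$$x^\circ=\big(\tfrac14-\Delta\big)e_0+2\kappa\sum_{j=1}^ne_j\in\mathbb B\tag{3}$$
we have $\varphi=\kappa$ and $h\le-2\kappa$, so $A_1x^\circ=0$. Thus all four problems are solvable, and $\tilde f_1,\tilde f_2\in\mathcal M$.

For $i=1,2$, the bifunction $\tau\langle A_ix,y-x\rangle$ is $\frac12$-Lipschitz in each variable on $\mathbb B$. It satisfies (h2) with constants $\tau L/2\le1/8$. In particular, $f_1\in\mathcal P$.

It remains to treat $f_2$. We claim that
$$\psi(x,y)>0\ \Longrightarrow\ \|x-y\|>\tfrac18,\quad\psi(y,x)=0,\quad\langle A_2y,x-y\rangle<0.\tag{4}$$
Indeed, $\psi(x,y)>0$ forces $x_{(0)}>3/8$ and $y_{(0)}<1/4$. This gives the first two conclusions. The monotone operator $\sigma(h)\nabla h$ vanishes at $y^\circ$ and has norm at most one. Therefore
$$\langle A_2y,y-x\rangle\ge m\big(\tfrac14-y_{(0)}\big)\big(x_{(0)}-y_{(0)}\big)-\|x-y^\circ\|\ge\tfrac m8\big(\tfrac14-y_{(0)}\big)-\|x-y^\circ\|>0.$$

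To prove (h1), let $f_2(x,y)\ge0$. If $\psi(x,y)>0$, then $f_2(y,x)<0$ by (4). Otherwise $\langle A_2x,y-x\rangle\ge0$. Then (4), with $x$ and $y$ exchanged, gives $\psi(y,x)=0$. Monotonicity of $A_2$ now gives $f_2(y,x)\le0$.

On $\mathbb B\times\mathbb B$ we have $0\le\psi\le5/32$. By (4),
$$\psi(x,z)\le10\|x-z\|^2\le20\|x-y\|^2+20\|y-z\|^2.$$
So (h2) holds with constants $1/8+20/32\le1$.

The function $\psi(\cdot,y)$ is a continuous nonincreasing function of $\|\cdot-y^\circ\|$, which gives (h3). The function $\psi(x,\cdot)$ is convex and continuous, which gives (h4). Finally, on $\mathbb B\times\mathbb B$ the function $\psi$ is $\frac94$-Lipschitz in $x$ and $\frac18$-Lipschitz in $y$, which gives (h5). $\square$

**Lemma 3.2.** *Let $1\le k\le n$, and let $x\in\mathbb E$ satisfy $|x_{(j)}|\le\gamma$ for $k\le j\le n+1$. Then $\psi(x,\cdot)\equiv0$ and*
$$A_1x=A_2x=A_3x=\nabla\varphi(x)+\nabla h_k(x).$$

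*Proof.* We have $\|x-y^\circ\|\ge1/4$ and $(x_{(n+1)}-\gamma)_+=0$. Taking the $k$-th vertex of $S_n$ shows that $h(x)\ge-3\gamma n-\frac32\gamma>-\kappa+\gamma$. Hence both factors $\sigma$ equal one.

The maximizer for $h(x)$ has the form $p_j=(-x_{(j)}/\gamma-3j-\mu)_+$ for some real $\mu$. If $p_j>0$ for some $j>k$, then $p_k\ge p_j+1>1$, which is impossible. So $\nabla h(x)=\nabla h_k(x)$. $\square$

**Lemma 3.3.** *Let $z\in\mathbb B$ and $|z_{(n+1)}|\le\gamma$. Then $z$ is not an $(\varepsilon,\delta)$-solution of both $f_1$ and $f_2$, nor of both $\tilde f_1$ and $\tilde f_2$.*

*Proof.* We have $A_2y^\circ=\frac m4e_0$ and $A_3y^\circ=\frac m4(e_{n+1}-e_0)$. Hence
$$f_2(y^\circ,z)\ge\frac m{256}\Big(\frac14-z_{(0)}\Big)-\tau,\qquad \tilde f_2(y^\circ,z)\ge\frac m{32}\Big(\frac14-z_{(0)}-2\gamma\Big).\tag{5}$$
For either problem, a dual gap of at most $\varepsilon$ forces $z_{(0)}\ge\frac14-\frac\Delta2$. By (2), this gives
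$$\|z\|^2\ge\Big(\frac14-\Delta\Big)^2+\frac\Delta4-\frac{3\Delta^2}4\ge\Big(\frac14-\Delta\Big)^2+\frac{5\Delta}{32}.$$
On the other hand, the point $x^\circ$ in (3) solves $f_1$ and $\tilde f_1$. An $(\varepsilon,\delta)$-solution of either of these therefore satisfies
$$\|z\|^2\le\|x^\circ\|^2+\delta\le\Big(\frac14-\Delta\Big)^2+\frac\Delta8+\frac\Delta{1024}.$$
The two bounds are incompatible. $\square$

**Theorem 3.1.** *Let $\dim\mathbb E=\infty$, $\mathbb K=\mathbb B$ and $0<\varepsilon\le\delta\le2^{-13}$. Then*
$$N_{\mathcal P}(\varepsilon,\delta)>\frac{2^{-33}}{\varepsilon^2\delta}\qquad\text{and}\qquad N_{\mathcal M}(\varepsilon,\delta)>\frac{2^{-33}}{\varepsilon^2\delta}.$$

*Proof.* Consider a method for $\mathcal P$ that makes $n=\lfloor2^{-33}\varepsilon^{-2}\delta^{-1}\rfloor$ calls $X_1,\dots,X_n$ and returns $X_{n+1}$. Fix an orthonormal sequence $(b_i)_{i\ge0}$, and put $i_0=0$ and $e_0=b_0$.

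We simulate a run. Suppose that $e_0,\dots,e_{k-1}$ have been chosen and the first $k-1$ calls answered. This determines the random vector $X_k$. Since $\langle X_k,b_i\rangle\to0$ for every seed, there is a non-random index $i_k>i_{k-1}$ such that
$$\Pr\Big(\sup_{i\ge i_k}|\langle X_k,b_i\rangle|>\gamma\Big)\le\frac1{4(n+1)}.$$
Put $e_k=b_{i_k}$. If $k\le n$, answer the call with
$$y\mapsto\tau\langle\nabla\varphi(X_k)+\nabla h_k(X_k),y-X_k\rangle.$$
This answer involves only $e_0,\dots,e_k$.

The vectors $e_0,\dots,e_{n+1}$ now define two fixed problems $f_1,f_2$. With probability at least $3/4$, we have $|\langle X_k,e_j\rangle|\le\gamma$ for all $1\le k\le j\le n+1$. On this event, Lemma 3.2 and induction on $k$ show that the true runs on $f_1$ and on $f_2$ both coincide with the simulation. By Lemma 3.3, their common output fails on at least one of the two problems. Hence one of the two failure probabilities is at least $3/8>1/3$.

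For $\mathcal M$, replace $\tau$ by $1/8$ in the answers and use $\tilde f_1,\tilde f_2$. $\square$

### 3.2. A matching method

We first describe an auxiliary game in the unit ball $B$ of $\mathbb R^d$. A point $c\in B$ and a number $\rho\in(0,1]$ are given. In round $t$ we choose $w_t\in B$ and then receive an arbitrary $u_t\in B$.

Consider $y\in B$ and $\ell(w)=\langle a^*,w\rangle+b^*$, where $\|a^*\|\le1$, $|b^*|\le1$ and $\ell\le\rho$ on $B$. We call $(\ell,y)$ *consistent* with the play if, for every $t$,
$$0<\rho\theta\le\ell(w_t)\ \Longrightarrow\ \langle u_t,\,w_t-(1-\theta)y-\theta c\rangle\ge\rho\theta.\tag{6}$$
Pseudomonotonicity will make scaled affine minorants of $f(y,\cdot)$ consistent. Our aim is to keep the average of $\ell(w_t)$ small for all consistent pairs, while also controlling the average of $\|w_t\|^2$.

The strategy borrows several devices from online learning. It uses experts that are active only in some rounds [16], and a move that keeps their total weight constant, as in defensive forecasting [17]. It also uses a quadratic surrogate loss as in [18], and the log-determinant potential of [13]. There is one expert for each affine function.

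We add two pulls towards the origin to $u_t$. The term $\eta w_t$ selects the least norm. The term $Q_tw_t$ limits the number of affine functions that the moves can tell apart.

**Algorithm A**

STEP 0: Take $\eta,\lambda\in(0,1]$ and a positive integer $T$ with
$$\eta^2\lambda T\ge\ln(4T).\tag{7}$$
Let $\pi$ be the law of $\xi=(a,b)$, where $a\sim N(0,(\eta T)^{-1}I)$ and $b$ is independent and uniform on $[-2,2]$. Put $Q_1=\lambda I$, $v_1=y_1(\xi)=0$ and $V_1=W_1(\xi)=1$. Perform STEPS 1–5 for $t=1,\dots,T$.

STEP 1: For $w\in B$, define
$$\theta_t(\xi,w)=\min\Big\{1,\frac{(\langle a,w\rangle+b-\eta-\langle Q_tw,w\rangle)_+}\rho\Big\},$$
$$p_t(\xi,w)=\big(1-\theta_t(\xi,w)\big)y_t(\xi)+\theta_t(\xi,w)\,c.$$

STEP 2: Choose $w_t\in B\cap\operatorname{span}\{c,u_1,\dots,u_{t-1}\}$ solving
$$\frac\eta{18}V_t(w-v_t)+\frac1{12}\int_{\{\theta_t(\xi,w)>0\}}W_t(\xi)\big(w-p_t(\xi,w)\big)\,d\pi(\xi)=0.\tag{8}$$

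STEP 3: Receive $u_t$. Put
$$r_t=u_t+Q_tw_t+\eta w_t,\qquad g_t(x)=\langle r_t,x-w_t\rangle+\frac\eta2\|x-w_t\|^2.$$

STEP 4: Update $v_t$ as in Lemma 2.2 and $Q_t$ as in Lemma 2.3. Put
$$V_{t+1}=V_t\Big(1+\frac\eta{18}\langle r_t,w_t-v_t\rangle\Big).$$

STEP 5: For each $\xi$, write $\theta_t=\theta_t(\xi,w_t)$. If $\theta_t=0$, leave $W_t(\xi)$ and $y_t(\xi)$ unchanged and put $D_t=0$. Otherwise put
$$Z_t=\langle r_t,w_t-p_t(\xi,w_t)\rangle,\qquad D_t=(\rho\theta_t-Z_t)_+,$$
$$W_{t+1}(\xi)=W_t(\xi)\Big(1+\frac{Z_t}{12}\Big),\qquad y_{t+1}(\xi)=P_B\Big(y_t(\xi)-\frac{(1-\theta_t)D_t}9\,r_t\Big).$$

**Lemma 3.4.** *Algorithm A is well defined, its weights are positive, and $V_t+\int W_t\,d\pi=2$ for all $t$.*

*Proof.* Since $\|r_t\|\le3$, every weight is multiplied by a factor in $[1/2,3/2]$. Let $E_t=\operatorname{span}\{c,u_1,\dots,u_{t-1}\}$. We have $Q_tw_t\in\operatorname{span}\{w_1,\dots,w_t\}$. By induction, $v_t$ and $y_t(\xi)$ lie in $B\cap E_t$, and $y_t$ and $W_t$ are bounded Borel functions of $\xi$.

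Equation (8) says that $w$ equals a weighted mean of $v_t$ and the points $p_t(\xi,w)$. The total weight is at least $\eta V_t/18>0$, and the mean lies in $B\cap E_t$. For fixed $w$, the set $\{\xi:\langle a,w\rangle+b=\eta+\langle Q_tw,w\rangle\}$ is $\pi$-null. Dominated convergence therefore shows that the mean is continuous in $w$. Brouwer's theorem provides $w_t$.

The change of the total weight in round $t$ is the inner product of $r_t$ with the left side of (8) at $w_t$. It is therefore zero. $\square$

**Lemma 3.5.** *Suppose that $x\in B$ satisfies $\langle u_t,w_t-x\rangle\ge0$ for all $t$. With $s_t=\langle Q_tw_t,w_t\rangle$, we have*
$$\frac1T\sum_{t=1}^T\|w_t\|^2\le\|x\|^2+54\lambda,\qquad\sum_{t=1}^Ts_t\le28\eta T.\tag{9}$$

*Proof.* We use $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$. Together with $\|r_t\|\le3$, it gives
$$\ln V_{t+1}-\ln V_t\ge-\frac\eta{18}g_t(v_t).$$
Since $V_{T+1}\le2$, we get $-\sum_tg_t(v_t)\le18\ln2/\eta$. Lemma 2.2 with $\Gamma=5$, followed by (7), yields
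$$-\sum_tg_t(x)\le\frac{25\ln(4T)}\eta\le25\eta\lambda T.$$
Expanding $g_t$, we find
$$-g_t(x)=\langle u_t,w_t-x\rangle+s_t-\langle Q_tw_t,x\rangle+\frac\eta2\big(\|w_t\|^2-\|x\|^2\big).$$
By Lemma 2.3 and (7), we have $\sum_t|\langle Q_tw_t,x\rangle|\le\sqrt{2\lambda T}\le2\eta\lambda T$. Hence
$$\sum_ts_t+\frac\eta2\sum_t\big(\|w_t\|^2-\|x\|^2\big)\le27\eta\lambda T.$$
Both assertions follow, because $s_t\ge0$, $\|x\|\le1$ and $\lambda\le1$. $\square$

**Lemma 3.6.** *Under the hypothesis of Lemma 3.5, every consistent pair $(\ell,y)$ satisfies*
$$\frac1T\sum_{t=1}^T\ell(w_t)\le600\eta.$$

*Proof.* We first find an expert that is close to $\ell$ and has a moderate final weight. Put
$$C=\{a:|\langle a,w_t\rangle|\le\eta+s_t\text{ for all }t\},\qquad\mathcal G=(a^*+C)\times[b^*-\eta,b^*].$$
Let $\mu_0=N(0,(\eta T)^{-1}I)$ and $\mu_1=N(0,(\eta\lambda T)^{-1}Q_{T+1})$.

Under $\mu_1$, the variance of $\langle a,w_t\rangle$ is at most $s_t/(\eta\lambda T)\le\eta s_t/\ln(4T)$. Since $(\eta+s_t)^2\ge4\eta s_t$, the Gaussian tail bound gives
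$$\mu_1(C)\ge1-2T(4T)^{-2}\ge\tfrac12.$$
Since $\lambda Q_{T+1}^{-1}\succeq I$, Lemma 2.3 and (9) give
$$\frac{d\mu_0}{d\mu_1}\ge\det(\lambda Q_{T+1}^{-1})^{-1/2}\ge e^{-14\eta T}.$$
Since $C$ is symmetric,
$$\mu_0(a^*+C)=e^{-\eta T\|a^*\|^2/2}\int_C\cosh\big(\eta T\langle a,a^*\rangle\big)\,d\mu_0(a)\ge e^{-\eta T/2}\mu_0(C).$$
Thus $\pi(\mathcal G)\ge\frac\eta8e^{-14.5\eta T}$. By (7), $\ln(16/\eta)\le3/\eta\le3\eta T$. Lemma 3.4 now provides $\xi\in\mathcal G$ with
$$\ln W_{T+1}(\xi)\le18\eta T.\tag{10}$$

Fix this $\xi$. By the definition of $\mathcal G$ and the bound $\ell\le\rho$,
$$\ell(w_t)-3\eta-2s_t\le\rho\theta_t\le\ell(w_t)_+.\tag{11}$$

Next we bound the numbers $D_t$. Put $R_t=|\langle Q_tw_t,y\rangle|+|\langle Q_tw_t,c\rangle|+\eta$. By Lemma 2.3 and $\eta^2T\ge1$,
$$\sum_tR_t^2\le3(4\lambda+\eta^2T)\le15\eta^2T.$$
If $\theta_t>0$, then (6) and (11) give
$$\langle r_t,w_t-(1-\theta_t)y-\theta_tc\rangle\ge\rho\theta_t-R_t.$$
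If moreover $D_t>0$, subtracting $Z_t$ gives $(1-\theta_t)\langle r_t,y_t(\xi)-y\rangle\ge D_t-R_t$. Hence, in every round,
$$\begin{aligned}\|y_{t+1}(\xi)-y\|^2&\le\|y_t(\xi)-y\|^2-\tfrac29D_t(D_t-R_t)+\tfrac19D_t^2\\&\le\|y_t(\xi)-y\|^2-\tfrac1{18}D_t^2+\tfrac29R_t^2.\end{aligned}$$
Summing gives $\sum_tD_t^2\le18+60\eta^2T\le78\eta^2T$. Therefore $\sum_tD_t\le9\eta T$.

Finally, $\ln(1+s)\ge\min\{s/2,2s\}$ for $|s|\le1/2$, and $Z_t\ge\rho\theta_t-D_t$ whenever $\theta_t>0$. Thus
$$\ln W_{T+1}(\xi)\ge\sum_t\Big(\frac{\rho\theta_t}{24}-\frac{D_t}6\Big).$$
With (10), this gives $\sum_t\rho\theta_t\le468\eta T$. By (9) and (11),
$$\sum_t\ell(w_t)\le(468+3+56)\eta T\le600\eta T.\qquad\square$$

**Theorem 3.2.** *Let $\mathbb K\subset\mathbb B$ contain a closed ball of radius $\rho>0$, and let $0<\varepsilon\le\delta\le1$. There is a deterministic method that returns an $(\varepsilon,\delta)$-solution of every $f\in\mathcal P$ after at most*
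$$\frac{C_0}{\rho^2\varepsilon^2\delta}\ln\frac2{\rho\varepsilon}$$
*calls, where $C_0$ is an absolute constant. From a call at $w$ it uses only one subgradient of $f(w,\cdot)$ at $w$.*

*Proof.* Let $c$ be the centre of the ball. Run Algorithm A with $\eta=\rho\varepsilon/20000$, $\lambda=\delta/108$ and the least $T$ satisfying (7). This $T$ obeys the stated bound. Choose $u_t$ as follows.

- If $w_t\notin\mathbb K$, let $u_t$ be the unit vector in the direction $w_t-P_{\mathbb K}w_t$.
- If $w_t\in\mathbb K$, take a subgradient $\omega_t$ of $f(w_t,\cdot)$ at $w_t$. Put $u_t=\omega_t/\|\omega_t\|$, or $u_t=0$ if $\omega_t=0$.

Return $z=P_{\mathbb K}\bar w$, where $\bar w=\frac1T\sum_tw_t$.

To run the algorithm in $\mathbb E$, keep a linear isometry from $\operatorname{span}\{c,u_1,\dots,u_{t-1}\}$ into $\mathbb R^{T+1}$, and extend it after each round. Every move $w_t$ lies in this span. Lemmas 3.5 and 3.6 then apply to vectors $x,y,a^*\in\mathbb E$. Indeed, projecting these vectors onto the final span preserves the relevant inner products and does not increase their norms.

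For $x\in\mathbb K$, the projection and subgradient inequalities give
$$\langle u_t,w_t-x\rangle\ge0\quad\text{if }w_t\notin\mathbb K\text{ or }f(w_t,x)\le0.\tag{12}$$
By (h1), this applies to $x=\varsigma^*$ in every round. So Lemma 3.5 gives $\|\bar w\|^2\le\|\varsigma^*\|^2+\delta/2$.

Fix $y\in\mathbb K$, and put
$$\Phi(w)=\inf_{x\in\mathbb K}\big\{f(y,x)+2\|w-x\|\big\}.$$
This function is convex and $2$-Lipschitz, and by (h5) it equals $f(y,\cdot)$ on $\mathbb K$. In particular $\Phi(y)=0$, so $|\Phi|\le4$ on $\mathbb B$. Since $\|x-z\|\le\|x-\bar w\|$ for $x\in\mathbb K$, condition (h5) also gives
$$\Phi(\bar w)\ge f(y,z)+\|\bar w-z\|.\tag{13}$$

Let $\ell$ be $\rho/8$ times an affine minorant of $\Phi$ that is exact at $\bar w$. Its slope has norm at most $1/4$. Also $|\ell(0)|\le3/4$, and $\ell\le\rho/2$ on $\mathbb B$.

We check (6). Let $0<\rho\theta\le\ell(w_t)$, and put $y'=(1-\theta)y+\theta(c+\rho u_t)$. Then $y'\in\mathbb K$ and $\|y'-y\|\le2\theta$.

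Suppose first that $w_t\in\mathbb K$. Then $f(y,w_t)\ge8\theta>0$, so (h1) gives $f(w_t,y)<0$, and hence $\omega_t\ne0$. Moreover $f(y',w_t)\ge6\theta>0$ by (h5), so $f(w_t,y')\le0$.

Thus, whether or not $w_t\in\mathbb K$, we have $\|u_t\|=1$, and (12) gives $\langle u_t,w_t-y'\rangle\ge0$. This is (6).

Lemma 3.6 and (13) now yield
$$f(y,z)+\|\bar w-z\|\le\frac8\rho\,\ell(\bar w)\le\frac{4800\eta}\rho\le\frac\varepsilon4\qquad(y\in\mathbb K).$$
Hence $G(z)\le\varepsilon$. The choice $y=z$ gives $\|\bar w-z\|\le\varepsilon/4$, and so
$$\|z\|^2\le\|\bar w\|^2+\frac\varepsilon2\le\|\varsigma^*\|^2+\delta.\qquad\square$$

**Corollary 3.1.** *Let $\dim\mathbb E=\infty$, $\mathbb K=\mathbb B$ and $0<q\le p$. Consider guarantees of the form*
$$G(z_n)\le Cn^{-p},\qquad\|z_n\|^2\le\|\varsigma^*\|^2+Cn^{-q},$$
*valid for all $n$ and all $f\in\mathcal P$, where $z_n$ is computed with at most $n$ calls. No such guarantee exists if $2p+q>1$. If $2p+q<1$, deterministic methods achieve one, and their outputs converge strongly to $\varsigma^*$.*

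*Proof.* For large $n$, Theorem 3.1 requires $n>2^{-33}C^{-3}n^{2p+q}$. Theorem 3.2 with $\varepsilon=n^{-p}$ and $\delta=n^{-q}$ uses $O(n^{2p+q}\ln n)$ calls. If $2p+q<1$, this is at most $n$ for large $n$, and the remaining values of $n$ are absorbed into $C$. Strong convergence follows from Lemma 2.1. $\square$

## 4. Theoretical application

We now turn to monotone problems. The two upper bounds below use standard Tikhonov regularization. Each produces $z\in\mathbb K$ with
$$f(v,z)+\frac\varepsilon2\big(\|z\|^2-\|v\|^2\big)\le\frac{\varepsilon\delta}2\qquad(v\in\mathbb K).\tag{14}$$
For $\delta\le1$, such a point is an $(\varepsilon,\delta)$-solution. The gap bound follows from $\|v\|\le1$. The norm bound follows by taking $v=\varsigma^*$.

The class $\mathcal M$ lies within the scope of [1, Corollary 4.2]. Its complexity measures what can be guaranteed when the bound may not depend on a Lipschitz constant.

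**Corollary 4.1.** *Let $\dim\mathbb E=\infty$, $\mathbb K=\mathbb B$ and $0<\varepsilon\le\delta\le2^{-13}$. Then*
$$\frac{2^{-33}}{\varepsilon^2\delta}<N_{\mathcal M}(\varepsilon,\delta)\le\Big\lceil\frac{16}{\varepsilon^2\delta}\Big\rceil.$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound we use the steps and weights of [19]. Take $w_1\in\mathbb K$, and put
$$r_t=\mathcal Lw_t+\varepsilon w_t,\qquad w_{t+1}=P_{\mathbb K}\Big(w_t-\frac{2r_t}{\varepsilon(t+1)}\Big).$$
Monotonicity and $\|r_t\|\le2$ give, for $v\in\mathbb K$,
$$\begin{aligned}f(v,w_t)+\frac\varepsilon2\big(\|w_t\|^2-\|v\|^2\big)&\le\langle r_t,w_t-v\rangle-\frac\varepsilon2\|w_t-v\|^2\\&\le\frac\varepsilon4\big[(t-1)\|w_t-v\|^2-(t+1)\|w_{t+1}-v\|^2\big]+\frac4{\varepsilon(t+1)}.\end{aligned}$$
Multiply by $2t/(T(T+1))$ and sum over $t\le T$. By convexity, the corresponding mean $z$ satisfies (14) with right side $8/(\varepsilon(T+1))$. Take $T=\lceil16\varepsilon^{-2}\delta^{-1}\rceil$. $\square$

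**Remark 4.1.** Replace the norm condition in (1) by $\langle e_0,z\rangle\le\min_{x\in\Sigma}\langle e_0,x\rangle+\delta$, for a given unit vector $e_0$. In Section 3.1 it then suffices to require $4n\kappa^2\le1/2$, which keeps all the points used there in $\mathbb B$. The conflict in Lemma 3.3 becomes $\frac14-\frac\Delta2\le z_{(0)}\le\frac14-\Delta+\delta$. So, under the hypotheses of Theorem 3.1, a linear objective needs more than $2^{-41}(\varepsilon\delta)^{-2}$ calls on either class. This matches the exponents of [8] for $1/4\le b<1/2$.

The factor $1/\delta$ disappears when monotonicity and a fixed constant in (h2) are both present.

**Proposition 4.1.** *Let $\varepsilon,\delta\in(0,1]$. If $f\in\mathcal P$ satisfies $f(x,y)+f(y,x)\le0$ on $\mathbb K$, then $O(\varepsilon^{-1}\ln(2/\delta))$ calls suffice to find an $(\varepsilon,\delta)$-solution.*

*Proof.* The bifunction $F(x,y)=f(x,y)+\frac\varepsilon2(\|y\|^2-\|x\|^2)$ is monotone and satisfies (h2) with $c_1=c_2=1$. Take $x_0\in\mathbb K$ and apply the extragradient method:
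$$y_k=\arg\min_{y\in\mathbb K}\{F(x_k,y)+\|y-x_k\|^2\},\qquad x_{k+1}=\arg\min_{y\in\mathbb K}\{F(y_k,y)+\|y-x_k\|^2\}.$$
Put $\beta=1+\varepsilon/2$. Both objectives are $2\beta$-strongly convex. Compare the first minimum with the value at $x_{k+1}$, and the second with the value at $v\in\mathbb K$. Adding the two inequalities and using (h2) gives
$$F(v,y_k)\le-F(y_k,v)\le\|x_k-v\|^2-\beta\|x_{k+1}-v\|^2.$$
Let $z$ be the mean of $y_0,\dots,y_{T-1}$ with weights proportional to $\beta^k$. Then $F(v,z)\le2\varepsilon/(\beta^T-1)$. This gives (14) once $\beta^T\ge1+4/\delta$. $\square$

## 5. An illustration

Theorem 3.1 applies to every choice of parameters in [1, Algorithm 1]. With fixed parameters and the origin as starting point, that scheme has no uniform dual gap rate on $\mathcal P$ at all.

**Example 5.1.** We use the notation $x_k,t_k,y_k,\mathbb E_k,\alpha,\chi_0$ of [1]. Fix the parameters and a number $N$ of iterations, and start from $x_{-1}=x_0=0$. Take the bifunction $f_2$ of Section 3.1 with $n=1$ and $\varepsilon=\delta=2^{-13}$.

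For $\|x\|\le1/8$, the function $f_2(x,\cdot)$ is affine with slope at most $3\tau$. While $t_k$ and $y_k$ stay in this ball, the two subproblems are projections onto $\mathbb K$ and onto $\mathbb E_k\supset\mathbb K$. Both sets contain the origin. Therefore
$$\|t_k\|\le(1+\alpha)\max\{\|x_k\|,\|x_{k-1}\|\},\qquad\|y_k\|,\ \|x_{k+1}\|\le\|t_k\|+3\chi_0\tau.$$
If $\tau$ is small enough, induction shows that all these points have norm at most $1/8$ for $k\le N$. The first inequality in (5) holds for every $z\in\mathbb B$, and it gives
$$G(y_k)\ge2^{-11}-\tau>2^{-12}\qquad(k\le N).$$
Since $N$ is arbitrary, no bound tending to zero holds uniformly over $\mathcal P$.

## Conclusion

On the unit ball of an infinite-dimensional Hilbert space, with $\varepsilon\le\delta\le2^{-13}$, approximating the least-norm solution in the sense of (1) costs order $\varepsilon^{-2}\delta^{-1}$ oracle calls. This holds up to one logarithm on $\mathcal P$ and up to a constant on $\mathcal M$. In particular, no modification of the scheme in [1] that uses this oracle can make both errors $o(n^{-1/3})$ uniformly on either class.

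We have not removed the logarithm or made Algorithm A computationally efficient. The lower bound also does not cover the smaller class of pseudomonotone variational inequalities with a prescribed Lipschitz constant.
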